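\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[small]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Umin}{\mathcal{U}_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Approximate Stability by a Single Swap:\\
{\large an Elementary Proof of the Echenique--Root--Sandomirskiy Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a matching market with aligned preferences and a bounded measurable utility. Echenique, Root, and Sandomirskiy showed that any matching minimizing Atkinson's inequality index is approximately stable, welfare-maximizing, or approximately egalitarian, according to the sign of the index's parameter. Their proof of stability rests on cyclical monotonicity for Borel costs, and through it on Kellerer's duality theorem. We replace these results with a one-paragraph argument: draw two couples at random, exchange their partners when the gain is large, and compare expectations. The proof gives the same constants, needs no topology on the type spaces, and extends to markets with more than two sides.
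\end{abstract}

\section{Introduction}

Stability is a condition on pairs of agents, while a planner's objective is an average over the whole market. \citet*{ERS}, henceforth ERS, connect the two when preferences are aligned, so that both members of a couple $(x,y)$ receive the same utility $U(x,y)$. Their planner minimizes an inequality index with a parameter $\alpha$. For bounded measurable $U$, their main theorem says that any optimal matching is approximately stable if $\alpha>0$, utilitarian if $\alpha=0$, and approximately egalitarian if $\alpha<0$. The errors are explicit and vanish as $|\alpha|$ grows.

The difficult part of their proof is the claim about stability. ERS derive it from the theorem of \citet*{BGMS} that an optimal transport plan for a Borel cost is concentrated on a cyclically monotone set. That theorem, in turn, is derived from the duality theorem of \citet{Kellerer} for Borel functions.

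We prove the ERS theorem in full (Theorem~\ref{th_main}) without these results. Stability is defined as an almost sure property of two couples drawn independently from the matching. The same two draws can be used to build a competing matching, which is strictly better unless the property holds. The only fact needed is that a nonnegative random variable with zero mean vanishes almost surely. No duality, localization, or passage to a limit is involved, and the type spaces can be arbitrary probability spaces.

The argument also covers the other objectives and the multi-sided markets considered by ERS, provided that the optimal value is finite (Theorem~\ref{th_general}). In the multi-sided case, it removes their assumption that utility is continuous.

\paragraph{Related literature.}
Improving a matching by exchanging partners is a classical idea. In finite markets, it shows that a maximum-weight matching is stable up to a factor of two; see \citet*{ADN} and Proposition~1 of \citet*{FKS}. \citet*{HJW} study a one-parameter family of optimal matchings of point processes whose extremes are stable and altruistic matchings.

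In optimal transport, the exchange is used to prove cyclical monotonicity. \citet{GM} treat continuous costs by rerouting mass between small neighborhoods. \citet*{ELN} pursue this local approach for measurable costs, using a Lebesgue differentiation theorem on Polish spaces to shrink the neighborhoods to points.

The closest argument to ours is in Section~2 of \citet{BGMS}. They use Kellerer's theorem to find a coupling of several copies of the plan that charges the improvable tuples. They then symmetrize this coupling and reroute mass along it. Our swap is a probabilistic form of their rerouting step. What we add is the observation that the preceding steps can be dropped: the definition of stability already supplies the coupling, and averaging over the two resulting couples preserves the marginals without any symmetrization. The egalitarian claim was already elementary, and our proof of it is that of ERS, condensed into an application of Markov's inequality.

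\section{Motivation}\label{sec_motivation}

Think of finitely many students and schools, and a planner who maximizes the sum of the weights $w=e^{\alpha U}$ over matched couples, where $\alpha>0$. Suppose that $(x_1,y_1)$ and $(x_2,y_2)$ are matched, but student $x_1$ and school $y_2$ would each gain more than $(\ln 2)/\alpha$ by pairing up. Then
\[
w(x_1,y_2)>2\max\{w(x_1,y_1),\,w(x_2,y_2)\}\geq w(x_1,y_1)+w(x_2,y_2).
\]
The new couple alone outweighs both old ones. The planner thus gains from the swap, however poorly $x_2$ and $y_1$ suit each other, and the matching was not optimal.

With a continuum of agents, two couples have no mass, so swapping them changes nothing. One could swap nearby couples as well, but when $U$ is discontinuous, those couples need not benefit. This is the obstacle that duality and differentiation theorems are used to overcome.

We avoid it by never fixing the two couples. Picture the planner seating all the couples at random, two to a table, and making the swap at every table where the displayed inequality holds. Every agent stays at the same table, so the populations are unchanged. No table loses weight, and every table with a swap gains. If the matching was optimal, almost no table can have made a swap. To turn this picture into a proof, it is enough to follow one random table.

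\section{Stability and fairness of optimal matchings}\label{sec_model}

The two sides of the market are probability spaces $(X,\mu)$ and $(Y,\nu)$ of \textbf{types}. Products carry the product $\sigma$-algebra. The common \textbf{utility} is a bounded measurable function $U\colon X\times Y\to\R$. A \textbf{matching} is a probability measure on $X\times Y$ with marginals $\mu$ and $\nu$, and $\Pi(\mu,\nu)$ is the set of matchings. The model of ERS is the case where $X$ and $Y$ are Polish spaces with their Borel $\sigma$-algebras.

\paragraph{Stability and fairness.}
We use the definitions of ERS. A matching $\pi$ is $\varepsilon$-\textbf{stable} if
\begin{equation}\label{eq_stable}
U(x_1,y_2)\leq\max\{U(x_1,y_1),\,U(x_2,y_2)\}+\varepsilon
\end{equation}
for $\pi\times\pi$-almost all pairs of couples $(x_1,y_1)$, $(x_2,y_2)$.

Write $\Umin(\pi)$ for the essential infimum of $U$ under $\pi$, and $\Umin^*$ for the supremum of $\Umin(\pi)$ over all matchings. A matching $\pi$ is $\varepsilon$-\textbf{egalitarian} if $U\geq\Umin^*-\varepsilon$ on a set of $\pi$-measure at least $1-\varepsilon$, that is, if
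\begin{equation}\label{eq_egalitarian}
\pi\big(\{U<\Umin^*-\varepsilon\}\big)\leq\varepsilon.
\end{equation}

\subsection{The planner's problem}

The planner's objective is an exponential version of the index of \citet{Atkinson}:
\[
\text{Atkinson}_\alpha(\pi)=\int\frac{1-e^{\alpha U}}{\alpha}\diff\pi
\quad\text{for }\alpha\neq0,
\qquad
\text{Atkinson}_0(\pi)=-\int U\diff\pi.
\]
For Polish type spaces, the following is Theorem~1 of ERS.

\begin{theorem}\label{th_main}
Let $U$ be bounded and measurable, and let $\pi^*$ minimize $\mathrm{Atkinson}_\alpha$ over $\Pi(\mu,\nu)$. Then $\pi^*$ is
\begin{enumerate}
\item $\varepsilon$-stable with $\varepsilon=\frac{\ln2}{\alpha}$, when $\alpha>0$;
\item a maximizer of utilitarian welfare $\int U\diff\pi$, when $\alpha=0$;
\item $\varepsilon$-egalitarian with $\varepsilon=\frac{\max\{1,\,\ln|\alpha|\}}{|\alpha|}$, when $\alpha<0$.
\end{enumerate}
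\end{theorem}

Appendix~\ref{app_main} contains the entire proof. Part~1 compares $\pi^*$ with the matching produced by the swap of Section~\ref{sec_motivation}. Part~3 compares it with matchings whose lowest utility is close to $\Umin^*$.

\subsection{Other objectives and multi-sided markets}

Now let there be $k\geq2$ sides, given by probability spaces $(X_i,\mu_i)$. A matching is a probability measure $\pi$ on $X_1\times\cdots\times X_k$ with marginals $\mu_1,\ldots,\mu_k$. It is $\varepsilon$-stable if independent draws $x^1,\ldots,x^k$ from $\pi$ almost surely satisfy
\[
U(x_1^1,\ldots,x_k^k)\leq\max_j U(x^j)+\varepsilon,
\]
where $x_i^j$ is the member of the tuple $x^j$ from side $i$. Definition~\eqref{eq_egalitarian} is unchanged. We also allow $U$ to be unbounded.

\begin{theorem}\label{th_general}
Let $I\subset\R$ be an open interval, let $U\colon X_1\times\cdots\times X_k\to I$ be measurable, and let $h\colon I\to\R\setminus\{0\}$ be differentiable. Suppose that $\pi^*$ maximizes $\int h(U)\diff\pi$ over all matchings and that the maximum is finite. Then $\pi^*$ is
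\begin{enumerate}
\item $\varepsilon$-stable with $\varepsilon=\frac{\ln k}{\alpha}$, when $h>0$ and $h'/h\geq\alpha>0$ on $I$;
\item $\varepsilon$-egalitarian with $\varepsilon=\frac{\max\{1,\,\ln|\alpha|\}}{|\alpha|}$, when $h<0$ and $h'/h\leq\alpha<0$ on $I$.
\end{enumerate}
\end{theorem}

For $k=2$, these are Theorems~4 and~5 of ERS for problems with a finite value. For exponential $h$, we obtain the first two assertions of their Theorem~7, which assumes a bounded continuous utility. The proof, in Appendix~\ref{app_general}, replaces the swap with a rotation.

\subsection{Discussion}

For $\alpha>0$, the proof of ERS passes through a stronger statement than their theorem asserts: there is a set $\Gamma$ with $\pi^*(\Gamma)=1$ such that~\eqref{eq_stable} holds for \emph{every} two couples in $\Gamma$. As they observe, for continuous $U$ on Polish spaces this follows from the theorem. The violations of~\eqref{eq_stable} then form an open null set, so the support of $\pi^*$ can serve as $\Gamma$.

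For discontinuous $U$, our argument does not produce such a set, and the theorem does not call for one. This is the source of the simplification. The next example shows that constructing $\Gamma$ in general entails proving the two-marginal case of the dichotomy for which \citet[Proposition~2.1]{BGMS} invoke Kellerer's theorem.

\begin{example}
Let $(S,\sigma)$ and $(T,\tau)$ be Polish probability spaces, and let $D\subset S\times T$ be a Borel set that is null under every element of $\Pi(\sigma,\tau)$. The dichotomy says that $D\subset(N\times T)\cup(S\times M)$ for some null sets $N$ and $M$.

Let $X=Y$ be the disjoint union of $S$ and $T$, and take $\mu=\nu=(\sigma+\tau)/2$, $U=\one_D$, and $\alpha=1$. The restriction $\gamma$ of any matching to $S\times T$ has mass $m\leq1/2$ and marginals $\sigma'\leq\sigma$ and $\tau'\leq\tau$. Adding $(\sigma-\sigma')\times(\tau-\tau')/(1-m)$ to $\gamma$ gives an element of $\Pi(\sigma,\tau)$, so $\gamma(D)=0$. Hence all matchings are optimal, including the one that pairs each type with itself.

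A set $\Gamma$ for this matching contains $(s,s)$ and $(t,t)$ for all $s\in S\setminus N$ and $t\in T\setminus M$, where $N$ and $M$ are null. For these two couples, \eqref{eq_stable} reads $\one_D(s,t)\leq\ln2<1$. Thus $D\subset(N\times T)\cup(S\times M)$.
\end{example}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th_main}}\label{app_main}

We carry out the swap for a general nonnegative weight and then deduce the theorem.

\begin{lemma}\label{lm_swap}
Let $w\colon X\times Y\to[0,\infty)$ be measurable. Suppose that $\pi^*$ maximizes $\int w\diff\pi$ over $\Pi(\mu,\nu)$ and that the maximum is finite. Then, $\pi^*\times\pi^*$-almost surely,
\begin{equation}\label{eq_swap}
w(x_1,y_2)\leq w(x_1,y_1)+w(x_2,y_2).
\end{equation}
\end{lemma}

\begin{proof}
Draw $(x_1,y_1)$ and $(x_2,y_2)$ independently from $\pi^*$, and let $B$ be the event that~\eqref{eq_swap} fails. Put $(y_1',y_2')=(y_2,y_1)$ on $B$ and $(y_1',y_2')=(y_1,y_2)$ otherwise. Let $\pi'$ be the average of the distributions of $(x_1,y_1')$ and $(x_2,y_2')$. Its first marginal is $\mu$. Its second marginal is $\nu$ because, for measurable $A\subset Y$,
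\[
2\pi'(X\times A)=\E\big[\one_A(y_1')+\one_A(y_2')\big]=\E\big[\one_A(y_1)+\one_A(y_2)\big]=2\nu(A).
\]
So $\pi'$ is a matching, and the optimality of $\pi^*$ gives
\[
\E\big[w(x_1,y_1')+w(x_2,y_2')-w(x_1,y_1)-w(x_2,y_2)\big]
=2\int w\diff\pi'-2\int w\diff\pi^*\leq0.
\]
The expression in brackets is zero outside $B$. On $B$ it is strictly positive, since~\eqref{eq_swap} fails and $w(x_2,y_1)\geq0$. Hence $B$ has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
If $\alpha>0$, then $\pi^*$ maximizes $\int e^{\alpha U}\diff\pi$. By Lemma~\ref{lm_swap}, almost surely
\[
e^{\alpha U(x_1,y_2)}\leq e^{\alpha U(x_1,y_1)}+e^{\alpha U(x_2,y_2)}\leq2\,e^{\alpha\max\{U(x_1,y_1),\,U(x_2,y_2)\}}.
\]
Taking logarithms gives part~1. Part~2 is the definition of $\text{Atkinson}_0$.

If $\alpha<0$, put $a=|\alpha|$. Now $\pi^*$ minimizes $\int e^{-aU}\diff\pi$, and this integral is at most $e^{-a\,\Umin(\pi)}$ for every matching $\pi$. Therefore $\int e^{-aU}\diff\pi^*\leq e^{-a\,\Umin^*}$, and Markov's inequality gives
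\[
\pi^*\big(\{U<\Umin^*-\varepsilon\}\big)\leq e^{-a\varepsilon}\leq\frac1a\leq\varepsilon.
\]
The last two inequalities hold because $a\varepsilon=\max\{1,\ln a\}$. This is part~3.
\end{proof}

\subsection{Proof of Theorem~\ref{th_general}}\label{app_general}

\begin{proof}[Proof of part~1]
Put $w=h(U)$, draw $x^1,\ldots,x^k$ independently from $\pi^*$, and let $B$ be the event that $w(x_1^1,\ldots,x_k^k)>\sum_j w(x^j)$. For $j=1,\ldots,k$, set $z^j=x^j$ outside $B$ and
\[
z^j=\big(x_1^{j},\,x_2^{j+1},\ldots,\,x_k^{j+k-1}\big)\quad\text{on }B,
\]
with superscripts read modulo $k$. On each side $i$, the list $z_i^1,\ldots,z_i^k$ is a reordering of $x_i^1,\ldots,x_i^k$. The average of the distributions of $z^1,\ldots,z^k$ is therefore a matching, and optimality gives
\[
\E\Big[\sum_j w(z^j)-\sum_j w(x^j)\Big]\leq0.
\]
The expression in brackets is zero outside $B$. It is strictly positive on $B$, where $z^1=(x_1^1,\ldots,x_k^k)$. So $B$ has probability zero.

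Write $u=U(x_1^1,\ldots,x_k^k)$ and $m=\max_j U(x^j)$. Since $h$ is increasing, we have $h(u)\leq k\,h(m)$ almost surely. If $u>m$, integrating $h'/h\geq\alpha$ gives $h(u)\geq e^{\alpha(u-m)}h(m)$. Hence $u\leq m+(\ln k)/\alpha$ almost surely.
\end{proof}

\begin{proof}[Proof of part~2]
Put $a=|\alpha|$ and $g=-h$. Then $g$ is positive and decreasing, with $g'/g\leq-a$. There is nothing to prove if $\Umin^*=-\infty$. Otherwise, fix $s<\Umin^*-\varepsilon$. We claim that $\pi^*(\{U\leq s\})\leq e^{-a\varepsilon}$.

If $s\leq\inf I$, the event is empty. If $s>\inf I$, choose a matching $\pi$ under which $U>s+\varepsilon$ almost surely. Then both $s$ and $s+\varepsilon$ lie in $I$, and
\[
g(s)\,\pi^*(\{U\leq s\})\leq\int g(U)\diff\pi^*\leq\int g(U)\diff\pi\leq g(s+\varepsilon)\leq e^{-a\varepsilon}g(s).
\]
This proves the claim. Letting $s$ increase to $\Umin^*-\varepsilon$ and using $e^{-a\varepsilon}\leq1/a\leq\varepsilon$, we obtain~\eqref{eq_egalitarian} for $\pi^*$.
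\end{proof}

\end{document}
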